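# Gibbs Sampling under a Restricted Spectral Condition, with Optimal Mixing near the de Almeida–Thouless Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral guarantees for Gibbs sampling in Ising models require the whole interaction matrix to have small norm, which fails at low temperature even when few spins fluctuate. In this paper, we give mixing conditions that involve only small submatrices. The conditions rest on a stochastic localization scheme that convexifies the interaction with perspective functions of the current marginals. We use them to locate, to leading order at large inverse temperature $\beta$, the external field $h$ above which Gibbs sampling for the Sherrington–Kirkpatrick model mixes optimally. For an absolute constant $C_0$ and every $\beta$, the mixing time is $O(n\log n)$ with high probability when $h^2\ge 2\beta^2\log(C_0\beta)$. For large $\beta$, it is $\Omega(n^2)$ with probability bounded away from zero when $h^2\le 2\beta^2\log(\beta/\log^2\beta)$. Both thresholds are asymptotic to the de Almeida–Thouless line.

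## 1 Introduction

The Ising model, or fully visible Boltzmann machine, is a distribution on binary vectors with pairwise interactions. It underlies methods for associative memory (Hopfield, 1982), image restoration (Geman & Geman, 1984) and generative modeling (Ackley et al., 1985). Inference and learning in these models commonly rely on Gibbs sampling.

For a symmetric matrix $J\in\mathbb R^{n\times n}$ and a field $y\in\mathbb R^n$, the model is
$$\mu(\sigma)\propto\exp\big(\tfrac12\sigma'J\sigma+y'\sigma\big),\qquad \sigma\in\{-1,1\}^n. \tag{1}$$
A step of the Gibbs sampler (Glauber dynamics) redraws a uniformly chosen spin from its conditional law. The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst start. We write $\|\cdot\|$ for the Euclidean and operator norms, $J_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $D_z$ for the diagonal matrix with diagonal $z$. Sets are identified with their 0–1 vectors, and $\operatorname{Ent}f=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$.

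We study a model with a cardinality constraint and the Sherrington–Kirkpatrick model:
$$\mu(x)\propto\exp\big(\tfrac12x'Jx+y'x\big),\qquad x\in\{0,1\}^n,\ \textstyle\sum_jx_j=k, \tag{SLICE}$$
$$\mu(\sigma)\propto\exp\big(\tfrac\beta2\sigma'W\sigma+h\textstyle\sum_i\sigma_i\big),\qquad\sigma\in\{-1,1\}^n. \tag{SK}$$
In (SK), $\beta>0$ and $h\ge0$ are fixed as $n\to\infty$. The matrix $W$ is GOE: it is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

Let $g$ be standard normal, let $q$ be the largest solution of $q=\mathbb E\tanh^2(h+\beta\sqrt q\,g)$, and put
$$\alpha(\beta,h)=\beta^2\,\mathbb E\operatorname{sech}^4(h+\beta\sqrt q\,g).$$
The curve $\alpha=1$ is the AT line of de Almeida & Thouless (1978). As $\beta\to\infty$, it satisfies $h_{\rm AT}^2=2\beta^2(\log\beta+O(1))$. Replica symmetry is broken when $\alpha>1$ (Toninelli, 2002), and Gibbs sampling is expected to be fast when $\alpha<1$. How close to this line fast mixing holds is an open problem.

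Spectral conditions guarantee mixing through the eigenvalues of $J$. If these lie in an interval of length less than one, then Gibbs sampling mixes in $O(n\log n)$ steps for every field (Anari et al., 2022, building on Bauerschmidt & Bodineau, 2019, and Eldan et al., 2022). This covers (SK) for $\beta<1/4$. Trickle-down methods extend polynomial mixing to $\beta\approx0.295$ (Anari et al., 2024) and slightly past $1/2$ (Boban et al., 2026). For large $\beta$ and $h=0$, mixing is exponentially slow (Sellke, 2025).

Three recent papers reach low temperatures by using the fact that small submatrices of $J$ have small norm. Bandeira et al. (2026) prove polynomial mixing for (SK) at every $\beta$ once $h$ is large enough. Kumar et al. (2026) give polynomial-time samplers for highly magnetized slices of (SK) and, through them, for fields within a constant factor of $h_{\rm AT}$. Paliy & Sohn (2026) prove rapid mixing within a phase under a restricted spectral condition together with a drift condition on the field. We share this use of small submatrices, but need none of their results.

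A norm bound on a Hamming ball around the all-plus configuration is not expected to reach the AT line. Roughly a fraction $u=e^{-h^2/2\beta^2}$ of the spins are negative, and a submatrix of $\beta W$ of that size has norm of order $\beta\sqrt u$. This is bounded only for $h\ge(\sqrt2-o(1))h_{\rm AT}$. We instead center at the ground state and screen out the spins that are held firmly at either sign. This gives $O(n\log n)$ mixing whenever $\alpha$ is below an absolute constant, and for all $h\ge(1+O(1/\log\beta))h_{\rm AT}$. We also show that the leading factor $1$ cannot be lowered. We know of no earlier proof of even polynomial mixing in this range.

**Outline** Section 2 decomposes a constrained Ising model into models without interaction. Section 3 derives two deterministic mixing conditions from this decomposition, the first of which covers (SLICE) with an arbitrary field. Section 4 proves the upper and lower bounds for (SK). Section 5 concludes with what remains open.

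## 2 Perspective Reformulations

Let $\mathcal F$ be the family of bases, or the family of independent sets, of a matroid on $[n]$. We discard elements that belong to no member of $\mathcal F$. Let $P=\operatorname{conv}\mathcal F$ and
$$\nu_{J,y}(x)\propto\exp\big(\tfrac12x'Jx+y'x\big),\ \ x\in\mathcal F,\qquad\qquad \|J\|_{\mathcal F}=\max_{S,T\in\mathcal F}\|J_{S,T}\|.$$
The polynomial $G(t)=\sum_{S\in\mathcal F}\prod_{j\in S}t_j$ is log-concave on the positive orthant (Anari et al., 2018, 2019; Brändén & Huh, 2020). At $t_j=e^{y_j}$ we have $D_t(\nabla^2\log G)D_t=\operatorname{Cov}(\nu_{0,y})-D_p$, where $p$ is the mean of $\nu_{0,y}$. Hence
$$\operatorname{Cov}(\nu_{0,y})\preceq D_p\quad\text{for every }y. \tag{2}$$

The matrix $J$ may be large even when $\|J\|_{\mathcal F}$ is small. It is nevertheless dominated by the perspective functions $u_j^2/z_j$ of mixed-integer optimization (Frangioni & Gentile, 2006; Aktürk et al., 2009).

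**Lemma 1.** *If $z\in P$ has positive coordinates, then $|u'Ju|\le\|J\|_{\mathcal F}\sum_ju_j^2/z_j$ for all $u\in\mathbb R^n$.*

*Proof.* Let $x,\tilde x$ be independent random members of $\mathcal F$ with mean $z$. Put $v_j=u_jx_j/z_j$ and $\tilde v_j=u_j\tilde x_j/z_j$. Then $u'Ju=\mathbb E\,v'J\tilde v$, so $|u'Ju|\le\|J\|_{\mathcal F}(\mathbb E\|v\|)^2$. Finally, $\mathbb E\|v\|^2=\sum_ju_j^2/z_j$. ∎

For $\lambda>\|J\|_{\mathcal F}$, the matrix $A(z)=J+\lambda D_z^{-1}$ therefore satisfies
$$(\lambda-\|J\|_{\mathcal F})I\preceq A(z)\preceq2\lambda D_z^{-1}. \tag{3}$$
On binary vectors, $x'A(z)x-x'Jx$ is linear in $x$. Thus each $z$ gives a convex reformulation of the same model. We run the stochastic localization of Eldan et al. (2022) and Chen & Eldan (2022) with this reformulation, and let $z$ follow the marginals.

**Lemma 2.** *Let $z^0\in P$ have all coordinates at least $\rho>0$. Let $\lambda>\|J\|_{\mathcal F}$ and $\varepsilon>0$ satisfy $2\lambda+\varepsilon<1$, and put $\chi=1-2\lambda/(1-\varepsilon)$. For every $\mu=\nu_{J,y}$ there is a random field $Y$ such that $\mu=\mathbb E\,\nu_{0,Y}$ and*
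$$\mathbb E\operatorname{Var}_{\nu_{0,Y}}f\ge\chi\operatorname{Var}_\mu f\ \ \text{ for all }f,\qquad \mathbb E\operatorname{Ent}_{\nu_{0,Y}}f\ge\chi^{1/(\varepsilon\rho)}\operatorname{Ent}_\mu f\ \ \text{ for all }f\ge0.$$

*Proof.* To a measure on $\mathcal F$ with mean $p$ and covariance $\Sigma$, attach $z=(1-\varepsilon)p+\varepsilon z^0\in P$ and $A=A(z)$. Fix $s\in[0,1]$ and an initial field $y_0$. For $0\le t\le s$, let $\mu_t=\nu_{(s-t)J,y_t}$, where
$$dy_t=A_t^{1/2}dB_t+\big(A_tp_t-\tfrac\lambda2D_{z_t}^{-1}\mathbf 1\big)dt$$
and $B$ is a standard Brownian motion. By (3) and $z_t\ge\varepsilon\rho\mathbf 1$, the coefficients are bounded and Lipschitz in $y_t$, so there is a unique solution.

Since $x_j^2=x_j$, the logarithm of the unnormalized weight of $x$ has differential $x'A_t^{1/2}dB_t+(x'A_tp_t-\frac12x'A_tx)dt$. Itô's formula gives
$$d\mu_t(x)=\mu_t(x)(x-p_t)'A_t^{1/2}dB_t.$$
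Thus $\mu_t$ and $z_t$ are bounded martingales. With $c_t=\operatorname{Cov}_{\mu_t}(x,f)$, Itô's formula also gives
$$\frac d{dt}\mathbb E\operatorname{Var}_{\mu_t}f=-\mathbb E\,c_t'A_tc_t,\qquad \frac d{dt}\mathbb E\operatorname{Ent}_{\mu_t}f=-\mathbb E\frac{c_t'A_tc_t}{2\mu_t(f)}. \tag{4}$$
In the second identity we take $f>0$. The case $f\ge0$ of the lemma follows by continuity.

*Covariance.* Let $K(s)$ be the least number such that $\Sigma\preceq K(s)D_z$ for all the measures $\nu_{sJ,y}$, $y\in\mathbb R^n$. The function $K$ is bounded and lower semicontinuous, and $K(0)\le1/(1-\varepsilon)$ by (2). For $f=v'x$, (3) gives
$$c_t'A_tc_t\le2\lambda\,v'\Sigma_tD_{z_t}^{-1}\Sigma_tv\le2\lambda K(s-t)^2\,v'D_{z_t}v.$$
Integrating (4) over $[0,s]$ and using that $z_t$ is a martingale, we obtain
$$K(s)\le U(s):=\frac1{1-\varepsilon}+2\lambda\int_0^sK(t)^2dt.$$
Then $dU/ds\le2\lambda U^2$ almost everywhere, so $K(s)\le1/(1-\varepsilon-2\lambda s)$. In particular,
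$$\int_0^12\lambda K(s)\,ds\le\log(1/\chi). \tag{5}$$

*Variance.* Now take $s=1$, $y_0=y$ and $Y=y_1$. By Cauchy–Schwarz and (3),
$$c_t'A_tc_t\le\|A_t^{1/2}\Sigma_tA_t^{1/2}\|\operatorname{Var}_{\mu_t}f\le2\lambda K(1-t)\operatorname{Var}_{\mu_t}f.$$
The first claim follows from (4), (5) and Grönwall's inequality.

*Entropy.* Every linear tilt of $\mu_t$ has covariance at most $K(1-t)I$. Hence $\log\mu_t(e^{v'(x-p_t)})\le K(1-t)\|v\|^2/2$ for all $v$. The variational formula for entropy then gives
$$\|c_t\|^2\le2K(1-t)\,\mu_t(f)\operatorname{Ent}_{\mu_t}f.$$
As $A_t\preceq(2\lambda/\varepsilon\rho)I$, the second claim follows in the same way. ∎

## 3 Mixing Conditions

We state the two conditions first and derive them afterwards.

The Gibbs sampler for a measure $\mu$ on the bases of a matroid is the down-up walk. It removes a uniformly chosen element and completes the remaining set to a basis, chosen with probability proportional to $\mu$.

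**Proposition 1** (Restricted Spectral Condition). *Let $\mathcal F$ be the bases of a matroid of rank $k$, and suppose $\|J\|_{\mathcal F}<1/2$. For every field $y$, the down-up walk for $\nu_{J,y}$ has spectral gap at least $(1-2\|J\|_{\mathcal F})/k$.*

*In particular, suppose the spectra of all principal submatrices of $J$ of order at most $2k$ lie in one interval of length $\omega<1$. Then the gap for (SLICE) is at least $(1-\omega)/k$.*

The second condition is for the unconstrained model (1), where we may take $J$ to have zero diagonal. Given a reference configuration $\sigma^*$, the *margin* of site $i$ is
$$r_i=\sigma_i^*(J\sigma^*+y)_i.$$
For $m\in[n]$, define
$$\mathcal F_m=\big\{S\subseteq[n]:\ |S\cap\{t,\dots,n\}|\le m^2/t\ \text{ for all }t\in[n]\big\}.$$
The constraints are placed on a chain of sets, so $\mathcal F_m$ is the family of independent sets of a laminar matroid.

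**Proposition 2** (Screening Condition). *For every $\kappa\in(0,1)$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\mu$ be a model (1) with zero diagonal and $\min_\sigma\mu(\sigma)\ge e^{-n^2}$. Suppose that for some $\sigma^*$, some integer $k\in[\kappa n,n]$ and some numbering of the sites,*

*(a) $\|J\|_{\mathcal F_m}\le\frac1{40}\sqrt{m/k}$ for all integers $m\in[k,n]$, and*

*(b) $r_i\ge10\sqrt{i/k}$ for all $i>k/4$.*

*Then $t_{\rm mix}\le Cn\log n$.*

### 3.1 Derivation of Proposition 1

The Dirichlet form of the down-up walk for a measure $\pi$ is
$$\mathcal E_\pi(f)=\frac1k\sum_{|R|=k-1}\ \min_{c\in\mathbb R}\sum_{x\supset R}\pi(x)(f(x)-c)^2,$$
which is concave in $\pi$. For $\pi=\nu_{0,y}$ with any $y$, Anari et al. (2019) prove that $\mathcal E_\pi(f)\ge\operatorname{Var}_\pi f/k$.

*Proof of Proposition 1.* Apply Lemma 2 with $z^0$ the average of all bases. Then
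$$\mathcal E_\mu(f)\ge\mathbb E\,\mathcal E_{\nu_{0,Y}}(f)\ge\frac1k\,\mathbb E\operatorname{Var}_{\nu_{0,Y}}f\ge\frac\chi k\operatorname{Var}_\mu f.$$
Let $\varepsilon\downarrow0$ and $\lambda\downarrow\|J\|_{\mathcal F}$. For (SLICE), subtract the midpoint of the interval from the diagonal of $J$. This leaves $\mu$ unchanged and makes $\|J\|_{\mathcal F}\le\omega/2$. ∎

The constant $1/2$ is optimal. Model (1) is a measure on the bases of the partition matroid with one pair of elements per spin. Its restricted norm there is $\|J\|$, and the down-up walk is the Gibbs sampler, so we recover the theorem of Eldan et al. (2022). The Curie–Weiss matrix $J=\beta(\mathbf 1\mathbf 1'/n-I/2)$ has norm $\beta/2$, and its gap is exponentially small for $\beta>1$ (see Levin & Peres, 2017).

### 3.2 Derivation of Proposition 2

Throughout this subsection $n$ is large in terms of $\kappa$. Encode $\sigma$ by its disagreement set $x=\{i:\sigma_i\ne\sigma_i^*\}$, and give a set the weight $V(S)=\sum_{i\in S}i$. The definition of $\mathcal F_m$ gives
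$$V(S)\le m^2\ \Longrightarrow\ S\in\mathcal F_m\ \Longrightarrow\ |S|\le2m. \tag{6}$$

**Screening.** Let $a_i$ be the probability that an update of site $i$ from state $\sigma$ leaves it different from $\sigma_i^*$. We claim that for integers $m\in[k,n]$,
$$V(x)\le m^2\ \Longrightarrow\ \sum_ii\,a_i\le m^2/10. \tag{7}$$
Put $\xi=J(\sigma-\sigma^*)$, and call a site $i>k/4$ *screened* if $|\xi_i|<r_i/2$. The local field at such a site keeps the sign $\sigma_i^*$. Tests that fix a binary variable at either value by comparing a margin with an error bound are known as safe screening rules in sparse regression (Atamtürk & Gómez, 2020; Deza & Atamtürk, 2022).

Let $T$ be a set of unscreened sites $i>k/4$ with $V(T)\le m^2$. By (b), (a) and (6),
$$\frac{25\,V(T)}k\le\|\xi_T\|^2\le\frac m{1600k}\cdot4|x|\le\frac{m^2}{200k}.$$
So $V(T)\le m^2/5000$. Adding one site raises the weight by at most $n\le m^2/2$, so the bound applies again to the enlarged set. By induction, all unscreened sites $i>k/4$ together have weight at most $m^2/5000$.

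A screened site has $a_i\le e^{-r_i}\le720/r_i^6$. These sites contribute at most
$$720\cdot10^{-6}k^3\sum_{i>k/4}i^{-2}\le0.006\,k^2$$
to the sum in (7). The sites $i\le k/4$ contribute at most $k^2/16$. Adding the three bounds proves (7).

**Confinement.** Let $\Phi=e^{V(x)/n}$, and let $\Phi^+$ be its value after one step. For $t\in[0,1]$ and $x_i,x_i^+\in\{0,1\}$, we have $e^{t(x_i^+-x_i)}-1\le2tx_i^+-tx_i/2$.

Suppose $V=V(x)\ge k^2/2$. Then $m=\max(k,\lceil\sqrt V\rceil)$ satisfies $m\le n$ and $m^2\le2V$. By (7),
$$\mathbb E[\Phi^+/\Phi]-1\le\frac1{n^2}\Big(2\sum_ii\,a_i-\frac V2\Big)\le-\frac V{10n^2}\le-\gamma,\qquad\gamma:=\frac{\kappa^2}{20}.$$
If instead $V<k^2/2$, then $\Phi^+\le e^{k^2/2n+1}$. Since $\Phi\le e^n$ always, from any start
$$\mathbb E\Phi_t\le(1-\gamma)^te^n+\gamma^{-1}e^{k^2/2n+1}.$$
Let $\pi_t$ be the law of the chain after $t$ steps. Markov's inequality, applied at time $t$ and in the limit $t\to\infty$, gives
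$$(\pi_t+\mu)\{V>k^2-2n\}\le\delta\quad\text{for all }t\ge n/\gamma,\qquad\text{where }\delta=O_\kappa(e^{-\kappa^2n/2}). \tag{8}$$

**Entropy on the confining set.** Let $\phi(a,c)=a\log(a/c)-a+c\ge0$. For a measure $\pi$, a set $\Lambda$ of configurations and $F\ge0$, put
$$H_{\pi,\Lambda}(F)=\inf_{c>0}\sum_{x\in\Lambda}\pi(x)\phi(F(x),c),\qquad\mathcal D_\pi(F)=\sum_eH_{\pi,e}(F),$$
where $e$ runs over the edges of the cube. The quantity $H_{\pi,\Lambda}(F)$ equals $\pi(\Lambda)\operatorname{Ent}_{\pi(\cdot|\Lambda)}F$. It is concave and homogeneous in $\pi$, and nondecreasing in $\Lambda$.

Let $\Omega=\mathcal F_k$ and $\Gamma=\{V\le k^2-n\}$. By (6), every edge that meets $\Gamma$ lies in $\Omega$. We claim that, with $M=4^{2/\kappa^2}$,
$$H_{\mu,\Omega}(F)\le M\,\mathcal D_\mu(F)\quad\text{whenever }F=1\text{ outside }\Gamma. \tag{9}$$

In the variable $x$, the measure $\mu(\cdot|\Omega)$ has the form $\nu_{\tilde J,\tilde y}$ with $\tilde J=4D_{\sigma^*}JD_{\sigma^*}$. By (a), $\|\tilde J\|_\Omega\le1/10$. Every set of size $\lfloor k^2/n\rfloor$ belongs to $\Omega$, so $\operatorname{conv}\Omega$ has a point with all coordinates at least $\rho=\kappa^2/2$. Lemma 2 with $\lambda=1/8$ and $\varepsilon=1/2$ gives
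$$\operatorname{Ent}_{\mu(\cdot|\Omega)}F\le M\,\mathbb E\operatorname{Ent}_{\nu_{0,Y}}F.$$
Each $\nu_{0,Y}$ equals $\pi(\cdot|\Omega)$ for a product measure $\pi$ on the cube. Tensorization of entropy states that $\operatorname{Ent}_\pi F\le\mathcal D_\pi(F)$. Therefore
$$\operatorname{Ent}_{\nu_{0,Y}}F=\frac{H_{\pi,\Omega}(F)}{\pi(\Omega)}\le\frac{\mathcal D_\pi(F)}{\pi(\Omega)}=\mathcal D_{\nu_{0,Y}}(F).$$
The last equality holds because $F$ is constant on every edge not contained in $\Omega$. By concavity,
$$\mathbb E\,\mathcal D_{\nu_{0,Y}}(F)\le\mathcal D_{\mu(\cdot|\Omega)}(F)=\mathcal D_\mu(F)/\mu(\Omega),$$
and (9) follows.

*Proof of Proposition 2.* Fix $t\ge n/\gamma$. Let $f=\pi_t/\mu$ and $L_t=\operatorname{Ent}_\mu f=\sum_x\mu(x)\phi(f(x),1)$. Let $F=f$ on $\Gamma$ and $F=1$ elsewhere, and let $c$ be the mean of $F$ under $\mu(\cdot|\Omega)$.

Since $\log f\le n^2$, we have $\mu(x)\phi(f(x),1)\le n^2(\pi_t+\mu)(x)$. By (8),
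$$L_t\le\sum_{x\in\Omega}\mu(x)\phi(F(x),1)+n^2\delta=H_{\mu,\Omega}(F)+\mu(\Omega)\phi(c,1)+n^2\delta.$$
Here $\mu(\Omega)|c-1|=|\pi_t(\Gamma)-\mu(\Gamma)|\le\delta$ and $\phi(c,1)\le(c-1)^2$. So the middle term is at most $\delta$.

Both endpoints of an edge leaving $\Gamma$ have $V>k^2-2n$. Taking the constant $1$ in the infimum on those edges gives $\mathcal D_\mu(F)\le\mathcal D_\mu(f)+n^3\delta$. With (9), we get
$$L_t\le M\big(\mathcal D_\mu(f)+3n^3\delta\big).$$

Updating site $i$ lowers the entropy of $f$ by the sum of $H_{\mu,e}(f)$ over the edges in direction $i$. By convexity of entropy,
$$L_{t+1}\le L_t-\frac{\mathcal D_\mu(f)}n\le\Big(1-\frac1{Mn}\Big)L_t+3n^2\delta.$$
We always have $L_t\le n^2$. After $\lceil n/\gamma\rceil+\lceil3Mn\log n\rceil$ steps, it follows that $L_t\le1/n+3Mn^3\delta=o(1)$. Pinsker's inequality completes the proof. ∎

## 4 Results for the Sherrington–Kirkpatrick Model

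We now bound the mixing threshold of (SK) from both sides.

**Proposition 3** (Optimal Mixing). *There are absolute constants $C_0,c_0>0$ with the following property. Suppose $\beta>0$ and $h\ge0$ satisfy*
$$h^2\ge2\beta^2\log(C_0\beta)\qquad\text{or}\qquad\alpha(\beta,h)\le c_0.$$
*Then, with probability $1-o(1)$ over $W$, the Gibbs sampler for (SK) has $t_{\rm mix}\le C(\beta)\,n\log n$.*

**Proposition 4** (Failure of Optimal Mixing). *There is an absolute constant $\beta_0$ with the following property. Suppose $\beta\ge\beta_0$ and $h^2\le2\beta^2\log(\beta/\log^2\beta)$. Then there is $c=c(\beta)>0$ such that, for all large $n$, $t_{\rm mix}\ge cn^2$ with probability at least $c$.*

### 4.1 Setup

Write $b=h/\beta$. We use the standard GOE bound (Davidson & Szarek, 2001): for a fixed $U\subseteq[n]$ and $t\ge0$,
$$\Pr\big(\sqrt n\,\|W_{U,U}\|>2\sqrt{|U|}+t\big)\le2e^{-t^2/4}. \tag{10}$$

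We also need the count
$$|\mathcal F_m|\le e^{5m}. \tag{11}$$
Unlike the count of all sets of size $m$, it has no factor $\log(n/m)$ in the exponent. This is what lets Proposition 3 reach a constant value of $\alpha$.

To prove (11), note that the $l$-th largest element of $S\in\mathcal F_m$ is at most $m^2/l$. Hence $\sum_{i\in S}\sqrt{i/m}\le\sum_{l\le2m}\sqrt{m/l}\le3m$. It follows that
$$|\mathcal F_m|\le e^{3m}\prod_{i\ge1}\big(1+e^{-\sqrt{i/m}}\big)\le\exp\Big(3m+\int_0^\infty e^{-\sqrt{t/m}}dt\Big)=e^{5m}.$$

### 4.2 Derivation of Proposition 3

For $\beta<1/4$, the spectrum of $\beta W$ lies with high probability in an interval of length $4\beta+o(1)<1$, and the result is due to Anari et al. (2022). So assume $\beta\ge1/4$, and set
$$\theta=\frac1{3200},\qquad\eta=\frac{\theta^2}{5000},\qquad\kappa=\frac{\theta^2}{\beta^2},\qquad k=\lceil\kappa n\rceil.$$

**The two hypotheses.** The first hypothesis reads
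$$\beta e^{-b^2/2}\le1/C_0. \tag{12}$$
We show that the second implies (12) when $c_0$ is small enough in terms of $C_0$. Jensen's inequality gives $\alpha\ge\beta^2(1-q)^2$, so $\alpha<1/64$ forces $q>1/2$. Splitting on the event $g\le-b/2$ gives
$$1-q=\mathbb E\operatorname{sech}^2(h+\beta\sqrt q\,g)\le e^{-b^2/8}+4e^{-b/4}.$$
Thus $b^2(1-q)$ is bounded by an absolute constant. As $1/\beta\le4$, there are absolute constants $c_1,c_2>0$ with
$$\alpha\ge\beta^2\operatorname{sech}^4(1)\Pr\big(|b+\sqrt q\,g|\le1/\beta\big)\ge c_1\beta e^{-b^2/2q}\ge c_2\beta e^{-b^2/2}.$$
We may therefore assume (12).

**Small margins are rare.** Let $\psi(t)=\Pr(|b+g|\le t)$, so that $\psi(t)\le te^{-b^2/2+bt}$. If $C_0$ is a large enough absolute constant, then
$$\psi(t)\le\eta t^2\quad\text{for all }t\ge\sqrt\kappa. \tag{13}$$
There are three cases.

- If $\sqrt\kappa\le t\le1/b$, then $\psi(t)/t^2\le e/(C_0\theta)\le\eta$ by (12).
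- If $1/b\le t\le\eta^{-1/2}$, then $\psi(t)/t^2\le b\exp(-b^2/2+b/\sqrt\eta)\le\eta$, because $b^2\ge2\log(C_0/4)$ is large.
- If $t\ge\eta^{-1/2}$, then $\psi(t)\le1\le\eta t^2$.

**Conditioning on a local maximum.** We will take $\sigma^*$ to be a ground state, which depends on $W$. To handle the dependence, we take a union bound over all local maxima. The count is a version of the first-moment calculation of Tanaka & Edwards (1980) and Bray & Moore (1980).

From here on, let $g\sim N(0,I_n)$, $\zeta\sim N(0,1)$ and a GOE matrix $\tilde W$ be independent. For each configuration $\sigma$, put $\hat\sigma=\sigma/\sqrt n$, $\Pi=I-\hat\sigma\hat\sigma'$, $v=(g+\zeta\hat\sigma)/\sqrt n$, and
$$W^\sigma=\Pi\tilde W\Pi+v\hat\sigma'+\hat\sigma v'-(v'\hat\sigma)\hat\sigma\hat\sigma'.$$
For a GOE matrix $W$, the vector $W\hat\sigma$ has covariance $(I+\hat\sigma\hat\sigma')/n$ and is independent of $\Pi W\Pi$. Hence each $W^\sigma$ is a GOE matrix, and $W^\sigma\hat\sigma=v$.

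Let $J$ be $\beta W^\sigma$ with its diagonal removed. The margins of $\sigma$ satisfy
$$r_i/\beta=\sigma_i(g_i+b)+\zeta/\sqrt n-W^\sigma_{ii}. \tag{14}$$
Say that $\sigma$ is *stable* for a matrix if all its margins are nonnegative and all diagonal entries of the matrix are at most $\sqrt\kappa$ in absolute value. Let $N$ be the number of $\sigma$ that are stable for $W^\sigma$. By (14), stability determines $\sigma_i$ unless $|g_i+b|\le|\zeta|/\sqrt n+\sqrt\kappa$. Conditioning on $\zeta$ and using (13),
$$\mathbb EN^2\le\mathbb E\big[1+3\psi(|\zeta|/\sqrt n+\sqrt\kappa)\big]^n\le\mathbb E\,e^{6\eta(\zeta^2+\kappa n)}\le2e^{6\eta\kappa n}. \tag{15}$$

Number the sites in increasing order of $|g_i+b|$, and put $s_i=(15/\theta)\sqrt{i/n}$. Let $\mathcal G$ be the event that

1. $|\zeta|\le\sqrt{\kappa n}$ and $\|g\|\le2\sqrt n$;
2. $|g_i+b|\ge s_i$ for all $i>k/4$;
3. $\|\tilde W\|_{\mathcal F_m}\le12\sqrt{m/n}$ for all integers $m\in[k,n]$.

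Item 1 fails with probability at most $2e^{-\kappa n/2}+e^{-n/2}$. By (13), item 2 fails at $i$ with probability at most
$$\binom ni\psi(s_i)^i\le(225e\eta/\theta^2)^i\le e^{-2i}.$$
The numbering is independent of $\tilde W$. By (6), (11) and (10) with $U=S\cup T$ and $t=8\sqrt m$, item 3 fails at $m$ with probability at most $2e^{10m-16m}$. Summing over $i$ and $m$,
$$\Pr(\mathcal G^c)\le9e^{-\kappa n/2}. \tag{16}$$

**Verifying the screening condition.** Suppose that $\mathcal G$ holds and that $\sigma$ is stable for $W^\sigma$. We check (a) and (b) with $\sigma^*=\sigma$.

For $i>k/4$ we have $s_i>6\sqrt\kappa$. By (14) and $r_i\ge0$, the product $\sigma_i(g_i+b)$ is at least $-2\sqrt\kappa$, so it equals $|g_i+b|$. Hence
$$r_i\ge\beta(s_i-2\sqrt\kappa)\ge\tfrac23\beta s_i=10\sqrt{i/(\kappa n)}\ge10\sqrt{i/k},$$
which is (b).

The family $\mathcal F_n$ contains $[n]$, so $\|\tilde W\|\le12$. Also $\|v\|\le3$. With $w=v-\tilde W\hat\sigma$ and $u=w-\frac12(w'\hat\sigma)\hat\sigma$, we have
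$$W^\sigma-\tilde W=u\hat\sigma'+\hat\sigma u',\qquad\|u\|\le\|w\|\le15.$$
For $S\in\mathcal F_m$, $\|\hat\sigma_S\|\le\sqrt{2m/n}$. Removing the diagonal changes the norm of a submatrix by at most $\sqrt\kappa\le\sqrt{m/n}$. Using $k\le2\kappa n$, we get
$$\|J\|_{\mathcal F_m}\le\beta(12+30\sqrt2+1)\sqrt{m/n}\le80\,\theta\sqrt{m/k}=\tfrac1{40}\sqrt{m/k},$$
which is (a).

*Proof of Proposition 3.* Call $\sigma$ *bad* for a matrix if it is stable but no numbering of the sites satisfies (a) and (b) with $\sigma^*=\sigma$. On $\mathcal G$, no $\sigma$ is bad for $W^\sigma$. By Cauchy–Schwarz, (15) and (16),
$$\Pr(\text{some }\sigma\text{ is bad for }W)\le\sum_\sigma\Pr(\sigma\text{ is bad for }W^\sigma)\le\mathbb E[N\mathbf 1_{\mathcal G^c}]\le\big(18\,e^{(6\eta-1/2)\kappa n}\big)^{1/2}=o(1).$$
With probability $1-o(1)$, we also have $\max_i|W_{ii}|\le\sqrt\kappa$ and $\|W\|\le3$. A maximizer $\sigma^*$ of $\mu$ has nonnegative margins, so it is then stable and satisfies (a) and (b). Moreover, $\min_\sigma\mu(\sigma)\ge e^{-O(n)}$. Proposition 2 applies. ∎

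### 4.3 Derivation of Proposition 4

Let $\langle\cdot\rangle$ denote the average over independent samples $\sigma^1,\sigma^2,\sigma^3$ from $\mu$. Put $R_{ij}=(\sigma^i)'\sigma^j/n$, and define
$$d=(1-R_{12})/2,\qquad Q=\mathbb E\langle(R_{13}-R_{23})^2\rangle,\qquad d_0=100\,\beta^{-2}\log\beta.$$
Thus $d$ is the fraction of sites where two samples disagree. We bound $d$ from above in terms of $Q$ and then from below, which forces $Q$ to stay away from zero.

Apply (10) with $t=4\sqrt{|U|\log(en/|U|)}$ and take a union bound. With probability $1-o(1)$,
$$\|W_{U,U}\|\le6\sqrt{u\log(e/u)}\quad\text{for all nonempty }U,\text{ where }u=|U|/n. \tag{17}$$

**Upper bound on the disagreement.** Let $\Delta=\sigma^1-\sigma^2$. For fixed vectors $a,c$ we have $\mathbb E(a'Wa)(c'Wc)=2(a'c)^2/n$. Gaussian integration by parts gives
$$\frac1n\mathbb E\langle\Delta'W\Delta\rangle=\frac\beta{n^2}\mathbb E\big\langle(\Delta'\sigma^1)^2+(\Delta'\sigma^2)^2-2(\Delta'\sigma^3)^2\big\rangle=8\beta\,\mathbb E\langle d^2\rangle-2\beta Q.$$
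The vector $\Delta$ has $dn$ nonzero entries and $\|\Delta\|^2=4dn$. On (17),
$$\frac1n\Delta'W\Delta\le24\,d^{3/2}\sqrt{\log(e/d)}\le4\beta\max(d,d_0)^2.$$
The last inequality holds for $d\ge d_0$ because $\log(e/d)\le2\log\beta$ there, and for $d<d_0$ by monotonicity. The complement of (17) contributes $o(1)$ to the expectation, since $\mathbb E\|W\|^2=O(1)$. Therefore
$$\mathbb E\langle d^2\rangle\le d_0^2+Q/2+o(1). \tag{18}$$

**Negative spins.** Let $b_1=\sqrt{2\log(\beta/\log^2\beta)}$, so that $b\le b_1$. Let $\tau$ be the probability that a standard normal variable is at most $-b_1-1/b_1$. Then $\tau=\Theta(\beta^{-1}\log^{3/2}\beta)$.

Let $T=\{i:(W\mathbf 1)_i\le-b_1-1/b_1\}$. Since $W\mathbf 1$ has the law of $g+\zeta\mathbf 1/\sqrt n$, with probability $1-o(1)$ we have $\frac34\tau n\le|T|\le2\tau n$. We may also assume (17) and $\max_i|W_{ii}|\le1/(2b_1)$.

Consider a configuration whose set $X$ of negative spins has $|X|\le\tau n$. Its local field at $i$ is $\beta\ell_i$, where
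$$\ell_i=b+(W\mathbf 1)_i-2(W\mathbf 1_X)_i-W_{ii}\sigma_i.$$
By (17) with $U=T\cup X$, we have $\|(W\mathbf 1_X)_T\|^2\le108\,\tau^2n\log(e/3\tau)$. Now $b_1^2\tau\log(1/\tau)\to0$ as $\beta\to\infty$. So for large $\beta$, at most $\tau n/4$ sites of $T$ have $|(W\mathbf 1_X)_i|\ge1/(4b_1)$. All other sites of $T$ have $\ell_i\le0$.

It follows that every configuration, whatever the size of $X$, satisfies
$$|X|+|\{i:\ell_i\le0\}|\ge\tau n/2.$$
A spin with $\ell_i\le0$ is negative with conditional probability at least $1/2$. Put $f=\mu(\sigma_1=-1)$. Averaging the last display and using exchangeability of the sites, we obtain
$$\mathbb Ef\ge\tau/6-o(1). \tag{19}$$

**Lower bound on the disagreement.** Condition on the entries of $W$ outside the first row and column. Let $\mathbb E_1$ denote the expectation over the standard Gaussian vector $Z=(\sqrt nW_{1j})_{j\ge2}$. Let $\langle\cdot\rangle_-$ be the Gibbs average of the model with site $1$ deleted. Then
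$$f=\frac1{1+e^{2(h+u(Z))}},\qquad u(Z)=\frac12\log\frac{\langle e^{\beta Z'\sigma/\sqrt n}\rangle_-}{\langle e^{-\beta Z'\sigma/\sqrt n}\rangle_-}.$$
The function $u$ is odd and $h\ge0$, so $\bar f:=\mathbb E_1f\le1/2$. Also $\|\nabla u\|\le\beta$, so $\|\nabla f\|\le2\beta f(1-f)$.

The Gaussian $L^1$ Poincaré inequality states that $\mathbb E_1|f-\bar f|\le\sqrt{\pi/2}\,\mathbb E_1\|\nabla f\|$ (Pisier, 1986). Since $|f-\bar f|\le1$, it gives
$$\frac{\bar f}2\le\bar f(1-\bar f)=\mathbb E_1f(1-f)+\mathbb E_1(f-\bar f)^2\le4\beta\,\mathbb E_1f(1-f).$$
With (19),
$$\mathbb E\langle d\rangle=2\,\mathbb Ef(1-f)\ge\frac\tau{24\beta}-o(1). \tag{20}$$

*Proof of Proposition 4.* The ratio $\tau/\beta$ has order $\beta^{-2}\log^{3/2}\beta$. So $\tau/(24\beta)\ge2d_0$ when $\beta_0$ is large. By (18), (20) and Jensen's inequality, $Q\ge6d_0^2-o(1)$.

Let $\Sigma$ be the covariance matrix of $\mu$. Then
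$$\langle(R_{13}-R_{23})^2\rangle=2\langle\sigma'\Sigma\sigma\rangle/n^2\le2\|\Sigma\|/n.$$
Hence $\mathbb E\|\Sigma\|\ge2d_0^2n$ for large $n$. As $\|\Sigma\|\le n$, we have $\|\Sigma\|\ge d_0^2n$ with probability at least $d_0^2$.

On that event, let $v$ be a top unit eigenvector of $\Sigma$. The function $v'\sigma$ has variance at least $d_0^2n$, and its Dirichlet form for the Gibbs sampler is at most $1/n$. So the spectral gap is at most $1/(d_0n)^2$. The bound $t_{\rm mix}\ge(1/\mathrm{gap}-1)\log2$ (Levin & Peres, 2017) completes the proof. ∎

## 5 Conclusion

We have shown that the spectral condition for Gibbs sampling extends to cardinality and matroid constraints, with a restricted norm in place of the operator norm and no assumption on the field. Combined with screening around the ground state, the same decomposition gives $O(n\log n)$ mixing for (SK) whenever the AT parameter is below an absolute constant. Together with the lower bound, this places the threshold field for optimal mixing at $(1+o(1))\beta\sqrt{2\log\beta}$ as $\beta\to\infty$, in agreement with the AT line.

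The constants $C_0$ and $C(\beta)$ are very large, and we have not tried to optimize them. We do not prove fast mixing in the whole region $\alpha<1$ at a fixed $\beta$, nor exponentially slow mixing when $\alpha>1$.
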